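# A One-Inequality Proof of the Robustness of Convex Risk Minimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Christmann and Steinwart (2004) showed that a regularized kernel classifier with a convex loss function and a bounded kernel is a Lipschitz function of the underlying distribution in the norm of total variation. We derive this theorem, with its original constant, from one elementary inequality that compares two functions with their midpoint. The functions need not be minimizers, so the same inequality also proves that the classifier exists and is unique. The proof uses no representer theorem, subgradient, Bochner integral, compactness argument or growth lemma. A variant gives the optimal constant and covers the kernel part of classifiers with an unregularized offset. For smooth loss functions, the existence of the influence function follows without the implicit function theorem.

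**Keywords:** convex risk minimization, influence function, maxbias, offset, robustness, support vector machine, total variation

## 1. Introduction

Training data are rarely a clean sample from the distribution of interest, so one wants to know how far a small proportion of faulty observations can move a classifier. For regularized kernel methods, Christmann and Steinwart (2004) answered this in their Theorem 12, which they single out as their most important result for applications. The displacement is at most an explicit constant times the total variation distance between the clean and the contaminated distribution. The loss function need not be differentiable, so the support vector machine (SVM) is included. Our aim is a complete proof of this theorem with as few ingredients as possible.

Two lines of argument are known. The original proof quotes an existence theorem for the minimizer and then Theorem 28 of Steinwart (2003), which carries the difficulty. That result rests on writing the minimizer as a Bochner integral of a measurable subgradient of the loss. Such representer theorems also underlie the later treatments of Steinwart and Christmann (2008, Chapter 5), Christmann et al. (2018), and Köhler and Christmann (2022).

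The second line uses strong convexity and is the simplest one we know. Bousquet and Elisseeff (2002) developed it for the removal of one observation, and Cortes et al. (2008) extended it to weighted samples. In optimization it appears in Shapiro (1994) and Bonnans and Shapiro (2000, Proposition 4.32). It adapts readily to general distributions and usually has three stages:

1. Obtain minimizers from a separate existence theorem.
2. Show that the risk grows quadratically around a minimizer, by a first order condition or a limit along a segment, *cf.* Shalev-Shwartz and Ben-David (2014, Chapter 13).
3. Compare the two minimization problems.

For exact minimizers of empirical risks, the second stage can be avoided by taking the midpoint in Lemma 20 of Bousquet and Elisseeff (2002), as is done for a related problem by Bellet et al. (2012).

We make the midpoint comparison *before* any minimizer is known to exist. For two different distributions the resulting inequality is the robustness bound. For two equal distributions it is the Cauchy criterion for minimizing sequences, familiar from the classical proof of the projection theorem. One three-line estimate thus replaces all three stages and the uniqueness argument. The ingredients are classical, and our contribution is their combination. The saving over the representer approach is large. The saving over the strong convexity approach is smaller and consists in removing its preliminary results.

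Sections 2 and 3 fix the setting and the robustness criteria. Section 4 states the main theorem and its variants. Section 5 uses the main theorem to obtain the influence function, and Section 6 concludes. Appendix A lists the elementary facts we need, and Appendix B contains the proofs.

## 2. Convex Risk Minimization

Let $X$ be a measurable space and $Y=\{-1,+1\}$. Let $H$ be a reproducing kernel Hilbert space of measurable real functions on $X$ whose kernel $k$ satisfies

$$K:=\sup_{x\in X}\sqrt{k(x,x)}<\infty .$$

This includes the setting of Christmann and Steinwart (2004, Theorem 12), where $X\subset\mathbb R^d$ and $k$ is bounded and continuous, since all functions in $H$ are then continuous.

Let $L:Y\times\mathbb R\to[0,\infty)$ be convex in its second argument, and let $\lambda>0$. These assumptions hold throughout. For a function $u$ on $X$, we write $L(u)$ for $(x,y)\mapsto L(y,u(x))$, and likewise for derivatives of $L$ in its second argument.

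For a distribution $\mathbb P$ on $X\times Y$, the regularized risks without and with offset are

$$R_{\mathbb P}(f):=\lambda\|f\|_H^2+\mathbb E_{\mathbb P}L(f),\qquad f\in H, \tag{1}$$

$$R_{\mathbb P}(f,b):=\lambda\|f\|_H^2+\mathbb E_{\mathbb P}L(f+b),\qquad (f,b)\in H\times\mathbb R . \tag{2}$$

The minimizer of (1), whose existence and uniqueness we will prove, is denoted by $f_{\mathbb P,\lambda}$.

For an interval $J$, let $\ell_J$ be the smallest common Lipschitz constant of $L(-1,\cdot)$ and $L(1,\cdot)$ on $J$. Put

$$\delta_\lambda:=\sqrt{\frac{L(-1,0)+L(1,0)}{\lambda}},\qquad I:=[-\delta_\lambda K,\delta_\lambda K],\qquad c_L(\lambda):=\frac{K\ell_I}{\lambda}.$$

This is the constant in Equation (27) of Christmann and Steinwart (2004).

## 3. Robustness

Let $\|\mu\|_{\mathcal M}:=|\mu|(X\times Y)$ be the total variation norm of a finite signed measure $\mu$. Two distributions have distance at most $2$ in this norm. The Dirac distribution at $z$ is denoted by $\Delta_z$. The criteria we consider can all be expressed through the difference quotient

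$$q_\varepsilon(\mathbb P,\tilde{\mathbb P}):=\frac{f_{(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P},\lambda}-f_{\mathbb P,\lambda}}{\varepsilon}.$$

**Definition 1 (Robustness criteria)** *The influence function (Hampel, 1974) at $z$ is the limit of $q_\varepsilon(\mathbb P,\Delta_z)$ in $H$ as $\varepsilon\downarrow0$, if this limit exists. The sensitivity curve is $q_{1/n}(\mathbb P_{n-1},\Delta_z)$, where $\mathbb P_{n-1}$ is the empirical distribution of $n-1$ observations. The maxbias at level $\varepsilon$ is $\sup_{\tilde{\mathbb P}}\varepsilon\|q_\varepsilon(\mathbb P,\tilde{\mathbb P})\|_H$.*

## 4. Bounds on the Influence Function, Sensitivity Curve and Maxbias

The main theorem is Theorem 12 of Christmann and Steinwart (2004), together with the existence and uniqueness that it presupposes.

**Theorem 2** *For every distribution $\mathbb P$, the risk (1) has exactly one minimizer $f_{\mathbb P,\lambda}$, and $\|f_{\mathbb P,\lambda}\|_H\le\delta_\lambda$. For all distributions $\mathbb P$ and $\mathbb Q$,*

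$$\|f_{\mathbb Q,\lambda}-f_{\mathbb P,\lambda}\|_H\le c_L(\lambda)\,\|\mathbb P-\mathbb Q\|_{\mathcal M}. \tag{3}$$

*In particular, for all distributions $\mathbb P$ and $\tilde{\mathbb P}$,*

$$\left\|\frac{f_{(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P},\lambda}-f_{\mathbb P,\lambda}}{\varepsilon}\right\|_H\le c_L(\lambda)\,\|\mathbb P-\tilde{\mathbb P}\|_{\mathcal M} \tag{4}$$

*for all $\varepsilon\in(0,1]$, and for every larger $\varepsilon$ for which $(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P}$ is a distribution.*

**Remark 3** *By (4), the sensitivity curve has norm at most $2c_L(\lambda)$, and so does the influence function whenever it exists. The maxbias is at most $2c_L(\lambda)\varepsilon$.*

**Remark 4** *The original statement reads "$\varepsilon>0$", but its classifiers are defined only for distributions. For signed measures a minimizer need not exist. Take $X=\{0,1\}$, $k(x,x')=xx'$, $L(y,t)=(1-yt)^2$, $\mathbb P=\Delta_{(1,1)}$ and $\tilde{\mathbb P}=\Delta_{(0,1)}$. The objective at $f(x)=sx$ is $\lambda s^2+(1-\varepsilon)(1-s)^2+\varepsilon$, which is unbounded below for $\varepsilon>1+\lambda$.*

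The remaining results are not needed for Theorem 2. Christmann and Steinwart (2004) note that their method of proof yields nothing useful for the risk (2), and their Theorem 15 treats that case when $L''$ is bounded above and away from zero. The comparison argument needs no smoothness. It suffices to move the offset by a truncated amount.

**Theorem 5** *Let $\mathbb P$ and $\mathbb Q$ be distributions.*

*(i) The bounds (3) and (4) hold with $c_L(\lambda)/2$ in place of $c_L(\lambda)$.*

*(ii) Suppose that $(f,b)$ and $(g,b')$ minimize (2) for $\mathbb P$ and $\mathbb Q$, respectively. Let $J$ be an interval with $\ell_J<\infty$ that contains all values of $f+b$ and $g+b'$. Then*

$$\|g-f\|_H\le\frac{K\ell_J}{\lambda}\,\|\mathbb P-\mathbb Q\|_{\mathcal M}.$$

*(iii) For the SVM loss $L(y,t)=\max(1-yt,0)$, the linear kernel on $[-1,1]$ and every $\lambda>0$, each of these two constants is attained by some pair $\mathbb P\ne\mathbb Q$.*

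**Remark 6** *For the SVM and for kernel logistic regression, part (ii) applies with $J=\mathbb R$ and $\ell_J=1$, so its constant does not depend on the distributions. For weighted samples, the constant in (i) appears in Cortes et al. (2008). The closest precedent we know for (ii) is Hush et al. (2007), who exploit a partial form of stability of the SVM with offset. We claim no priority for that special case.*

The offset itself can jump. For the SVM, a point $x\in X$ and the distribution $\frac{1+\theta}2\Delta_{(x,1)}+\frac{1-\theta}2\Delta_{(x,-1)}$ with $0<|\theta|<1$, the only minimizer of (2) is $(0,\operatorname{sign}\theta)$. Curvature of the loss function prevents this.

**Corollary 7** *Let $L$ be twice continuously differentiable with $0<a\le L''\le A<\infty$. Then there is a constant $C$, depending only on $L$, $K$ and $\lambda$, such that any minimizers $(f,b)$ and $(g,b')$ of (2) for $\mathbb P$ and $\mathbb Q$ satisfy*

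$$\|g-f\|_H+|b'-b|\le C\,\|\mathbb P-\mathbb Q\|_{\mathcal M}.$$

Taking $\mathbb Q=(1-\varepsilon)\mathbb P+\varepsilon\Delta_z$ gives, for bounded kernels, the bound of Christmann and Steinwart (2004, Theorem 15) whenever the influence function exists.

## 5. Existence of the Influence Function

Christmann and Steinwart (2004) obtain the influence function from the implicit function theorem in Banach spaces and the Fredholm alternative; see also Hable (2012). Once (3) is available, the usual linearization of the estimating equation of an M-estimator is enough.

Let $L$ be twice continuously differentiable. Since $L''(f_{\mathbb P,\lambda})$ is bounded and nonnegative,

$$[h,w]_{\mathbb P}:=2\lambda\langle h,w\rangle_H+\mathbb E_{\mathbb P}\big(L''(f_{\mathbb P,\lambda})\,h\,w\big)$$

is an inner product on $H$ whose norm is equivalent to $\|\cdot\|_H$. By the Fréchet-Riesz theorem, each finite signed measure $\mu$ on $X\times Y$ determines a unique $D_{\mathbb P}\mu\in H$ with

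$$[D_{\mathbb P}\mu,w]_{\mathbb P}=-\int L'(f_{\mathbb P,\lambda})\,w\,d\mu\qquad\text{for all }w\in H. \tag{5}$$

The map $D_{\mathbb P}$ is linear and bounded.

**Theorem 8** *If $L$ is twice continuously differentiable, then*

$$\|f_{\mathbb Q,\lambda}-f_{\mathbb P,\lambda}-D_{\mathbb P}(\mathbb Q-\mathbb P)\|_H=o\big(\|\mathbb Q-\mathbb P\|_{\mathcal M}\big)$$

*as $\|\mathbb Q-\mathbb P\|_{\mathcal M}\to0$, uniformly in the distributions $\mathbb P$ and $\mathbb Q$. In particular, the influence function exists at every $z$ and equals $D_{\mathbb P}(\Delta_z-\mathbb P)$.*

**Remark 9** *This contains Theorems 4 and 6 of Christmann and Steinwart (2004). Their operator $S$ satisfies $\langle Sh,w\rangle_H=[h,w]_{\mathbb P}$, so (5) with $\mu=\Delta_z-\mathbb P$ is their formula (12). The set $X$ need not be open or closed.*

## 6. Concluding Remarks

Existence, uniqueness and the total variation bound for regularized kernel classifiers all follow from the single inequality (7) below. It uses only the parallelogram law, the convexity and local Lipschitz continuity of the loss function, and the boundedness of the kernel. For classifiers with offset we have only compared given minimizers. We have not reproved their existence or that of their influence function, for which see Christmann and Steinwart (2004, Theorem 8).

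## Appendix A. Mathematical Background

The reproducing property and the Cauchy-Schwarz inequality give $\|f\|_\infty\le K\|f\|_H$ for $f\in H$. A convex function on $\mathbb R$ has monotone chord slopes, so it is Lipschitz on bounded intervals. These two facts show that $\ell_I<\infty$ and that $R_{\mathbb P}$ is finite and continuous on $H$.

For bounded measurable $\varphi$ and a finite signed measure $\mu$, we have $|\int\varphi\,d\mu|\le\|\varphi\|_\infty\|\mu\|_{\mathcal M}$.

For $f,g\in H$, $h=g-f$ and $t\in\mathbb R$, expanding the squares gives

$$\|f\|_H^2+\|g\|_H^2-\|f+th\|_H^2-\|g-th\|_H^2=2t(1-t)\|h\|_H^2 . \tag{6}$$

Theorem 2 uses only the case $t=1/2$, which is the parallelogram law.

## Appendix B. Proofs of the Theorems

**PROOF OF THEOREM 2.** Let $B:=\{f\in H:\|f\|_H\le\delta_\lambda\}$. Functions in $B$ take their values in $I$. For $f\notin B$ we have $R_{\mathbb P}(f)>\lambda\delta_\lambda^2\ge R_{\mathbb P}(0)$. Hence, for every distribution, minimizing over $H$ is the same as minimizing over $B$.

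Let $f,g\in B$ be arbitrary and let $m:=(f+g)/2\in B$. Then

$$
\begin{aligned}
\frac\lambda2\|f-g\|_H^2
&\le R_{\mathbb P}(f)+R_{\mathbb P}(g)-2R_{\mathbb P}(m)\\
&=\big[R_{\mathbb P}(f)-R_{\mathbb P}(m)\big]+\big[R_{\mathbb Q}(g)-R_{\mathbb Q}(m)\big]+\int\big(L(g)-L(m)\big)\,d(\mathbb P-\mathbb Q)\\
&\le\big[R_{\mathbb P}(f)-\inf R_{\mathbb P}\big]+\big[R_{\mathbb Q}(g)-\inf R_{\mathbb Q}\big]+\frac{K\ell_I}{2}\|f-g\|_H\,\|\mathbb P-\mathbb Q\|_{\mathcal M}.
\end{aligned}\tag{7}
$$

The first line is the parallelogram law together with the convexity of $L$. The last line uses $\|g-m\|_\infty\le\frac K2\|f-g\|_H$.

With $\mathbb Q=\mathbb P$, inequality (7) shows that a minimizing sequence for $R_{\mathbb P}$ in $B$ is a Cauchy sequence. By continuity its limit is a minimizer.

If $f$ and $g$ minimize $R_{\mathbb P}$ and $R_{\mathbb Q}$, both brackets in the last line of (7) vanish, and $\|f-g\|_H\le c_L(\lambda)\|\mathbb P-\mathbb Q\|_{\mathcal M}$ follows. For $\mathbb Q=\mathbb P$ this is uniqueness, and in general it is (3). For $\mathbb Q=(1-\varepsilon)\mathbb P+\varepsilon\tilde{\mathbb P}$ it is (4), because $\mathbb P-\mathbb Q=\varepsilon(\mathbb P-\tilde{\mathbb P})$. ■

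**PROOF OF THEOREM 5.** We prove (i) and (ii) together. In case (i) put $f=f_{\mathbb P,\lambda}$, $g=f_{\mathbb Q,\lambda}$, $b=b'=0$ and $J=I$. As in Bousquet and Elisseeff (2002), we move the two minimizers slightly towards each other.

Write $u:=f+b$, $v:=g+b'$, $h:=g-f$ and $r:=\|h\|_H$. Let $\beta$ be the point of $[-Kr,Kr]$ nearest to $b'-b$, and put $w:=h+\beta$.

For every $x$, the number $w(x)$ lies between $0$ and $v(x)-u(x)$. If $\beta=b'-b$, this holds because $w=v-u$. If $b'-b>Kr$, it holds because

$$0\le h(x)+Kr\le h(x)+b'-b .$$

The case $b'-b<-Kr$ is symmetric.

For $t\in(0,1)$, the values of $u+tw$ and $v-tw$ at any point are therefore convex combinations of those of $u$ and $v$, with interchanged weights. They lie in $J$, and

$$L(u+tw)+L(v-tw)\le L(u)+L(v).$$

Using this with (6), and then the minimality of $(f,b)$ for $\mathbb P$ and of $(g,b')$ for $\mathbb Q$, we obtain

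$$
\begin{aligned}
2\lambda t(1-t)r^2
&\le R_{\mathbb P}(f,b)-R_{\mathbb P}(f+th,b+t\beta)+R_{\mathbb P}(g,b')-R_{\mathbb P}(g-th,b'-t\beta)\\
&\le\int\big(L(v)-L(v-tw)\big)\,d(\mathbb P-\mathbb Q)\\
&\le t\,\ell_J\,(Kr+|\beta|)\,\|\mathbb P-\mathbb Q\|_{\mathcal M}.
\end{aligned}
$$

In case (i) we have $\beta=0$, so all offsets vanish and only minimality for (1) is used. In case (ii) we have $|\beta|\le Kr$. Dividing by $t$ and letting $t\downarrow0$ proves both bounds.

For (iii), the space $H$ consists of the functions $f(x)=sx$ with $\|f\|_H=|s|$, and $K=\ell_I=\ell_{\mathbb R}=1$. Let $0\le\theta\le\min(\lambda,1/2)$. Both families below satisfy $\|\mathbb P_\theta-\mathbb P_0\|_{\mathcal M}=\theta$.

Without offset, take $\mathbb P_\theta=\frac{1+\theta}2\Delta_{(1,1)}+\frac{1-\theta}2\Delta_{(1,-1)}$. Then $R_{\mathbb P_\theta}(f)\ge\lambda s^2+1-\theta s$, with equality for $|s|\le1$. The minimizer has slope $s=\theta/(2\lambda)$, which gives equality in (i) for the pair $\mathbb P_0,\mathbb P_\theta$.

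With offset, take

$$\mathbb P_\theta=\tfrac12\Delta_{(-1,-1)}+\big(\tfrac14+\tfrac\theta2\big)\Delta_{(1,1)}+\big(\tfrac14-\tfrac\theta2\big)\Delta_{(1,-1)}.$$

Since $\frac12\max(\tau,0)\ge\theta\tau$ for all real $\tau$,

$$R_{\mathbb P_\theta}(f,b)\ge\lambda s^2+\theta(1+b-s)+\tfrac12-\theta(s+b)=\lambda s^2-2\theta s+\theta+\tfrac12 .$$

The right side is minimal at $s=\theta/\lambda$, and equality holds there for $b=s-1$. This pair is therefore a minimizer, which gives equality in (ii) for $\mathbb P_0,\mathbb P_\theta$. ■

**PROOF OF COROLLARY 7.** Since $L''\ge a$, there is an $M>0$ such that $L'(y,t)$ is positive for $t>M$ and negative for $t<-M$, for both values of $y$. Comparison with $(0,0)$ gives $\|f\|_H\le\delta_\lambda$. Minimality in the offset gives $\mathbb E_{\mathbb P}L'(f+b)=0$, which forces $|b|\le M+K\delta_\lambda$.

The same holds for $(g,b')$ and $\mathbb Q$. Hence Theorem 5(ii) applies with $J=[-M-2K\delta_\lambda,\,M+2K\delta_\lambda]$ and bounds $\|g-f\|_H$. Moreover,

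$$
\begin{aligned}
a\,|b'-b|&\le\big|\mathbb E_{\mathbb P}L'(f+b')-\mathbb E_{\mathbb P}L'(f+b)\big|\\
&=\big|\mathbb E_{\mathbb P}L'(f+b')-\mathbb E_{\mathbb Q}L'(g+b')\big|\\
&\le AK\|g-f\|_H+\ell_J\|\mathbb P-\mathbb Q\|_{\mathcal M}.
\end{aligned}
$$

The two bounds together give the assertion. ■

**PROOF OF THEOREM 8.** Put $f:=f_{\mathbb P,\lambda}$, $g:=f_{\mathbb Q,\lambda}$, $h:=g-f$, $\eta:=\|\mathbb Q-\mathbb P\|_{\mathcal M}$ and $\rho:=Kc_L(\lambda)\eta$. By Theorem 2, the functions $f$ and $g$ take their values in $I$, and $\|h\|_\infty\le\rho$. Let $A$ be the maximum of $L''$ on $Y\times I$. Let $\omega$ be a common nondecreasing modulus of continuity of $L''(\pm1,\cdot)$ on $I$, so that $\omega(\rho)\to0$ as $\rho\to0$.

Fix $w\in H$. The real function $t\mapsto R_{\mathbb P}(f+tw)$ is minimal at $0$. Since $f$ and $w$ are bounded, we may differentiate under the integral sign and obtain

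$$2\lambda\langle f,w\rangle_H+\mathbb E_{\mathbb P}\big(L'(f)\,w\big)=0 .$$

Subtracting this from the corresponding equation for $g$ and $\mathbb Q$ and using (5) gives

$$[h-D_{\mathbb P}(\mathbb Q-\mathbb P),w]_{\mathbb P}
=-\int\big(L'(g)-L'(f)-L''(f)h\big)\,w\,d\mathbb P-\int\big(L'(g)-L'(f)\big)\,w\,d(\mathbb Q-\mathbb P).$$

By the mean value theorem, the right side is at most $\rho\,(\omega(\rho)+A\eta)\,K\|w\|_H$. For $w=h-D_{\mathbb P}(\mathbb Q-\mathbb P)$, the left side is at least $2\lambda\|w\|_H^2$. Therefore

$$\|h-D_{\mathbb P}(\mathbb Q-\mathbb P)\|_H\le\frac{K^2c_L(\lambda)}{2\lambda}\,\big(\omega(\rho)+A\eta\big)\,\eta .$$

This bound is $o(\eta)$ and depends on the distributions only through $\eta$. The choice $\mathbb Q=(1-\varepsilon)\mathbb P+\varepsilon\Delta_z$ gives the influence function. ■
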